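\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\sK}{\mathcal{K}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\Hv}{\mathsf{H}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\Zv}{\mathbf{Z}}
\newcommand{\Uv}{\mathbf{U}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Csp}{\overline{C}_{\mathrm{SP}}}
\newcommand{\Cepi}{\underline{C}_{\mathrm{EPI}}}

\begin{document}

\title{A Short Proof of the Sphere Packing Bound for Vector Gaussian Channels under Convex Amplitude Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the sphere packing bound of Favano, Ferrari, Magarini, and Barletta on the capacity of a multiple-input multiple-output (MIMO) Gaussian channel with a fixed, known channel matrix and a compact convex input region. The proof uses one family of output densities, whose normalizing constant follows from Steiner's formula for a single channel use. It recovers both forms of the bound, as a volume growth rate and as a formula in the intrinsic volumes, and shows that they equal the minimum of an explicit convex function of one real variable. For a full rank channel matrix and an input region with nonempty interior, evaluating this function at one point shows that the gap to the entropy power lower bound vanishes at high signal-to-noise ratio (SNR), as $O(\mathrm{SNR}^{-1/3})$.
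\end{abstract}

\section{Introduction}

Under an average power constraint, the capacity of a Gaussian channel is known explicitly, both for one antenna~\cite{Shannon} and for several~\cite{Telatar}. A power amplifier, however, limits the peak amplitude of the signal, and for this constraint no general formula is available. Smith~\cite{Smith} shows that the optimal scalar input is discrete. Analytic upper bounds are given by McKellips~\cite{McKellips} for intervals, by Thangaraj, Kramer, and B\"ocherer~\cite{TKB} for balls, and by Dytso \emph{et al.}~\cite{Dytso} for general multiple-input multiple-output (MIMO) systems.

For scalar channels, Jog and Anantharam~\cite{JA} bound the capacity through the volume of the set of admissible codewords enlarged by a noise ball. Favano, Ferrari, Magarini, and Barletta~\cite{FFMB} carry this approach over to MIMO channels with a convex input region. Their main result is a sphere packing (SP) bound, expressed through intrinsic volumes, that is tight at high signal-to-noise ratio (SNR). Its derivation rests on the large deviations analysis in~\cite{JA} of intrinsic volumes in growing dimension. We know of no simpler derivation in the literature.

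\subsection*{Contribution}

We reprove the main result of~\cite{FFMB}: the capacity bound and its evaluation for every compact convex input region, and its tightness when the region has nonempty interior and the channel matrix has full rank. The starting point is that the distance from the received vector to the set of noiseless outputs is at most the norm of the noise. The SP bound turns out to be exactly the maximum entropy bound under the resulting constraint on the mean squared distance.

Gibbs' inequality then gives the capacity bound in one line, two tangent line inequalities give the formula of~\cite{FFMB}, and a substitution gives tightness, with a rate. Blocks of channel uses appear only when we check that the bound equals the volume growth rate, and there the ordinary central limit theorem suffices. No lemma of~\cite{FFMB} or~\cite{JA} is used. The generalized SP bound of~\cite{FFMB} follows as well. Their piecewise bound for low SNR is a separate construction and is not treated here.

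\subsection*{Structure of the Paper}

Section~\ref{S:prelim} derives the one geometric identity that we need, and Section~\ref{S:model} fixes the channel. Section~\ref{S:prev} recalls the earlier bounds and the origin of our tools. The proof is in Section~\ref{S:SP}. Section~\ref{S:cases} gives examples and Section~\ref{S:concl} a summary.

\subsection*{Notation}

Logarithms are natural and $h$ is differential entropy. We write $\Vol_n$ for Lebesgue measure on $\R^n$, $\sB_n$ for the closed Euclidean unit ball, and $\kappa_n=\pi^{n/2}/\Gamma(1+n/2)$ for its volume. The symbol $\oplus$ denotes Minkowski addition, and $\sK^{\times M}$ is the $M$th Cartesian power of $\sK$. The convex conjugate of $f:\R\to\R$ is $f^*(\theta)\triangleq\sup_t\{\theta t-f(t)\}$.

\section{Preliminaries}\label{S:prelim}

Let $\sK\subset\R^d$ be nonempty, compact, and convex. Steiner's formula~\cite[Ch.~4]{Schneider} states that
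\begin{align}\label{eq:steiner}
\Vol_d(\sK\oplus r\sB_d)=\sum_{j=0}^d \V_j(\sK)\,\kappa_{d-j}\,r^{d-j},\qquad r\ge0 .
\end{align}
The coefficients $\V_j(\sK)$ are the intrinsic volumes. They are nonnegative, with $\V_0(\sK)=1$ and $\V_d(\sK)=\Vol_d(\sK)$. Hence the log-sum-exp function
\begin{align}\label{eq:f}
f(t)\triangleq\frac1d\log\sum_{j=0}^d\V_j(\sK)e^{jt}
\end{align}
is smooth, convex, nonnegative, and nondecreasing.

Let $D(\yv)\triangleq\min_{\mathbf{k}\in\sK}\|\yv-\mathbf{k}\|^2$, so that $\{D\le r^2\}=\sK\oplus r\sB_d$. For $\lambda>0$, write $e^{-\lambda D}=\int_{\lambda D}^\infty e^{-u}\,\mathrm{d}u$, exchange the integrals, and integrate~\eqref{eq:steiner} term by term. Since $\kappa_i\Gamma(1+i/2)=\pi^{i/2}$, this gives Hadwiger's identity~\cite{Hadwiger}
\begin{align}\label{eq:hadwiger}
\int_{\R^d}e^{-\lambda D(\yv)}\,\mathrm{d}\yv
=\int_0^\infty e^{-u}\,\Vol_d\big(\sK\oplus\sqrt{u/\lambda}\,\sB_d\big)\,\mathrm{d}u
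=\sum_{j=0}^d\V_j(\sK)\Big(\frac{\pi}{\lambda}\Big)^{(d-j)/2}.
\end{align}
For $\lambda=\pi e^{2t}$, the right-hand side is $e^{d(f(t)-t)}$.

\section{System Model}\label{S:model}

After separating real and imaginary parts, an $N\times N$ complex MIMO channel takes the form
\begin{align}
\Yv=\Hv\Xv+\Zv
\end{align}
in dimension $d=2N$. The matrix $\Hv$ is fixed and known at both ends. The noise $\Zv$ is independent of $\Xv$ and has independent $\mathcal{N}(0,\sigma^2)$ entries, with $\sigma>0$. The input lies in a nonempty compact convex set $\sX$, and $\mathrm{SNR}\triangleq\max_{\mathbf{x}\in\sX}\|\mathbf{x}\|^2/(d\sigma^2)$. The capacity is
\begin{align}\label{eq:cap}
C\triangleq\sup I(\Xv;\Yv)=\sup h(\Yv)-N\log(2\pi e\sigma^2),
\end{align}
where the suprema run over all input laws supported in $\sX$. The entropy $h(\Yv)$ is finite, because $\Yv$ has a bounded density and a finite second moment. From now on, $f$ and $D$ refer to the set of noiseless outputs $\sK\triangleq\Hv\sX$.

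\section{Previously Proposed Bounds}\label{S:prev}

When $\Vol_d(\sK)>0$, take $\Xv$ uniform on $\sX$. The entropy power inequality (EPI)~\cite{CT}, which reads $e^{h(\Yv)/N}\ge e^{h(\Hv\Xv)/N}+e^{h(\Zv)/N}$, gives the lower bound of~\cite{Dytso},
\begin{align}\label{eq:epi}
C\ge\Cepi\triangleq N\log\bigg(1+\frac{\Vol_d(\sK)^{1/N}}{2\pi e\sigma^2}\bigg).
\end{align}
The duality upper bounds in~\cite{Dytso} enclose $\sK$ in a ball or a box, which in general leaves a gap at high SNR.

The SP bound of~\cite{FFMB} closes this gap. With $n=dM$ and $\delta=\sqrt{n\sigma^2}$, it involves the growth rates
\begin{align}
\Csp&\triangleq\limsup_{M\to\infty}\frac1M\log\frac{\Vol_n(\sK^{\times M}\oplus\delta\sB_n)}{\Vol_n(\delta\sB_n)},\label{eq:defsp}\\
\ell(\sigma^2)&\triangleq\limsup_{M\to\infty}\frac1M\log\Vol_n(\sK^{\times M}\oplus\delta\sB_n).\label{eq:defl}
\end{align}
The derivation in~\cite[Sec.~V]{FFMB} draws three things from~\cite[Theorems~6.1 and~8.1]{JA} and the lemmas behind them. The first is a packing converse for long blocks. The second is the evaluation of $\ell$, which applies Steiner's formula in dimension $n$ and finds the asymptotics of its coefficients by means of the G\"artner--Ellis theorem. The third is the behavior of the optimizer in the resulting formula as $\sigma\to0$. The methods of~\cite{JA} are designed for constraints with memory. For the Cartesian powers in~\eqref{eq:defsp}, all three can be bypassed.

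The tools that we use instead are known. Bounding capacity through a test density on the output is the duality method~\cite{LM}. Test densities that are flat on a ball, with a Gaussian decay in the distance outside it, appear in~\cite{TKB}. There the weight of the flat part is tuned, while we tune the rate of decay. Lotz \emph{et al.}~\cite{Lotz} use~\eqref{eq:hadwiger} and the density proportional to $e^{-\pi D}$ to prove concentration of intrinsic volumes. The closest capacity bound is due to Mourtada~\cite[Theorem~2.1 and~(2.5)]{Mourtada}, whose formula for the minimax regret implies $C\le\log\sum_j\V_j(\sK)(2\pi\sigma^2)^{-j/2}$. This is the case $e^{-2t}=2\pi\sigma^2$ of~\eqref{eq:gibbs} below, and its gap to~\eqref{eq:epi} tends to $N$ nats. Finally, the change of measure in Section~\ref{S:volume} is Cram\'er's classical device, which Kabluchko and Prochno~\cite{KP} use in the same way for volumes of Orlicz balls. Our contribution is to show that these tools give the SP bound exactly.

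\section{Sphere Packing Upper Bound}\label{S:SP}

We prove the result of~\cite{FFMB} in the following form. For every channel of Section~\ref{S:model},
\begin{align}
C&\le\Csp=\ell(\sigma^2)-N\log(2\pi e\sigma^2),\label{eq:main1}\\
\ell(\sigma^2)&=\sup_{\theta\in[0,1]}\bigg\{-2Nf^*(\theta)+(1-\theta)N\log\frac{2\pi e\sigma^2}{1-\theta}\bigg\},\label{eq:main2}
\end{align}
where the last term is read as zero at $\theta=1$. If $\Hv$ has full rank and $\sX$ has nonempty interior, then also
\begin{align}\label{eq:main3}
\lim_{\sigma\to0}\big(\Csp-\Cepi\big)=0 .
\end{align}
These are equations (14)--(16), (27), and (35)--(36) of~\cite{FFMB}.

For $t\in\R$, define
\begin{align}
\Phi(t)&\triangleq d\big(f(t)-t+\pi\sigma^2e^{2t}\big),\label{eq:Phi}\\
q_t(\yv)&\triangleq\exp\big\{-\Phi(t)+\pi e^{2t}\big(d\sigma^2-D(\yv)\big)\big\}.\label{eq:q}
\end{align}
By~\eqref{eq:hadwiger}, $q_t$ is a probability density on $\R^d$. Since $\Hv\Xv\in\sK$, we have $D(\Yv)\le\|\Zv\|^2$, and so $\E[D(\Yv)]\le d\sigma^2$. Gibbs' inequality, \emph{i.e.}, the nonnegativity of relative entropy, now gives
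\begin{align}\label{eq:gibbs}
h(\Yv)\le\E[-\log q_t(\Yv)]\le\Phi(t)
\end{align}
for every admissible input and every $t$.

Because $f\ge0$, the function $\Phi$ tends to $+\infty$ as $t\to\pm\infty$. It therefore has a minimizer $\tau$, and the condition $\Phi'(\tau)=0$ reads
\begin{align}\label{eq:stat}
f'(\tau)=1-2\pi\sigma^2e^{2\tau}.
\end{align}
The next two subsections show that each side of~\eqref{eq:main2} equals $\Phi(\tau)$.

\subsection{Intrinsic Volume Formula}\label{S:formula}

For every $\theta\in[0,1]$,
\begin{align}
-f^*(\theta)&\le f(\tau)-\theta\tau,\label{eq:tan1}\\
\frac{1-\theta}{2}\log\frac{2\pi e\sigma^2}{1-\theta}&\le\pi\sigma^2e^{2\tau}-(1-\theta)\tau.\label{eq:tan2}
\end{align}
The first inequality holds by the definition of $f^*$. As $f$ is convex, it is an equality for $\theta=f'(\tau)$. The second is trivial for $\theta=1$. For $\theta<1$ it is $\log(ex)\le x$ at $x=2\pi\sigma^2e^{2\tau}/(1-\theta)$, so it is an equality for $\theta=1-2\pi\sigma^2e^{2\tau}$. By~\eqref{eq:stat}, the two equality cases occur at the same $\theta$, and this $\theta$ lies in $[0,1)$ because $f'\ge0$. Adding~\eqref{eq:tan1} and~\eqref{eq:tan2} and multiplying by $d=2N$, we find that the supremum in~\eqref{eq:main2} equals $\Phi(\tau)$.

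\subsection{Volume of the Minkowski Sum}\label{S:volume}

The squared distance from $(\yv_1,\dots,\yv_M)$ to $\sK^{\times M}$ is $\sum_iD(\yv_i)$, and $\delta^2=Md\sigma^2$. Thus
\begin{align}
\sK^{\times M}\oplus\delta\sB_n=\Big\{(\yv_1,\dots,\yv_M):\ \sum_{i=1}^M\big(d\sigma^2-D(\yv_i)\big)\ge0\Big\}.
\end{align}
Draw $\Uv_1,\dots,\Uv_M$ independently from $q_\tau$, and put $T\triangleq\sum_i(d\sigma^2-D(\Uv_i))$ and $\lambda\triangleq\pi e^{2\tau}$. By~\eqref{eq:q}, the joint density at the sampled point is $e^{-M\Phi(\tau)+\lambda T}$. Therefore
\begin{align}\label{eq:tilt}
\Vol_n(\sK^{\times M}\oplus\delta\sB_n)=e^{M\Phi(\tau)}\,\E\big[e^{-\lambda T}\,\mathbf{1}\{T\ge0\}\big].
\end{align}

Since $\sK$ is bounded, $D(\yv)/\|\yv\|^2\to1$ as $\|\yv\|\to\infty$. So $q_t$ has Gaussian tails, locally uniformly in $t$, and we may differentiate $\int q_t=1$ under the integral sign. At $t=\tau$ this gives
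\begin{align}
2\lambda\,\E\big[d\sigma^2-D(\Uv_1)\big]=\Phi'(\tau)=0 .
\end{align}
The summands of $T$ thus have mean zero. Their variance is finite by the same tail estimate, and it is nonzero because $q_\tau>0$ and $D$ is continuous and nonconstant. By the central limit theorem, $p_M\triangleq\Pr[0\le T\le\sqrt M]$ has a positive limit. The expectation in~\eqref{eq:tilt} lies between $p_Me^{-\lambda\sqrt M}$ and $1$, so its logarithm is $o(M)$. Hence the upper limit in~\eqref{eq:defl} is a limit, and
\begin{align}\label{eq:min}
\ell(\sigma^2)=\Phi(\tau)=\min_{t\in\R}\bigg\{\log\sum_{j=0}^{d}\V_j(\sK)e^{(j-d)t}+\pi d\sigma^2e^{2t}\bigg\}.
\end{align}
Together with Section~\ref{S:formula}, this proves~\eqref{eq:main2}.

By Stirling's formula, $\frac1M\log\Vol_n(\delta\sB_n)\to N\log(2\pi e\sigma^2)$, which gives the equality in~\eqref{eq:main1}. The inequality in~\eqref{eq:main1} follows from~\eqref{eq:cap} and from~\eqref{eq:gibbs} at $t=\tau$.

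\subsection{Asymptotic Gap}\label{S:gap}

Let $\Hv$ have full rank and let $\sX$ have nonempty interior, so that $\Vol_d(\sK)>0$. Drop the $1$ in~\eqref{eq:epi}, and then choose $e^{-t}=\sigma^{2/3}$ in~\eqref{eq:min}. We obtain
\begin{align}\label{eq:gap}
0\le\Csp-\Cepi\le\ell(\sigma^2)-\log\Vol_d(\sK)
\le\log\bigg(1+\sum_{k=1}^{d}\frac{\V_{d-k}(\sK)}{\Vol_d(\sK)}\,\sigma^{2k/3}\bigg)+\pi d\,\sigma^{2/3}.
\end{align}
For fixed $\Hv$ and $\sX$, the right-hand side is $O(\sigma^{2/3})=O(\mathrm{SNR}^{-1/3})$ as $\sigma\to0$. This gives~\eqref{eq:main3}, as well as $\ell(\sigma^2)\to\log\Vol_d(\sK)$, and completes the proof.\hfill$\blacksquare$

The order $\sigma^{2/3}$ agrees with the scalar estimate in~\cite[Theorem~7.6]{JA}. The condition $\Vol_d(\sK)>0$ is implicit in~\cite{FFMB}, where the logarithm of this volume is taken. It cannot be omitted: if $\sK$ is a segment of positive length, then $\Cepi=0$, whereas $C\to\infty$.

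\subsection{Generalized Sphere Packing}\label{S:GSP}

When the intrinsic volumes are hard to compute, the authors of~\cite{FFMB} replace them in~\eqref{eq:f} and~\eqref{eq:main2} by numbers $v_j\ge\V_j(\sK)$, keeping $v_0=1$ and $v_d=\Vol_d(\sK)$. The existence of $\tau$ and the argument of Section~\ref{S:formula} need only that $f$ be smooth, convex, nonnegative, and nondecreasing, which remains true. The new supremum therefore equals the minimum in~\eqref{eq:min} with $v_j$ in place of $\V_j(\sK)$. This minimum is at least $\ell(\sigma^2)$, so it gives a valid capacity bound. If $\Vol_d(\sK)>0$, then~\eqref{eq:gap} holds with the same replacement, and the gap again vanishes.

\section{Practical Cases}\label{S:cases}

The function minimized in~\eqref{eq:min} is strictly convex. Given its coefficients, the bound can therefore be evaluated by finding the unique root of~\eqref{eq:stat}, in place of the nested optimizations in~\eqref{eq:main2}. We list coefficients for the two transmitters considered in~\cite{FFMB}, with amplitude $A>0$ and $\Hv$ of full rank. In both cases the gap is $O(\mathrm{SNR}^{-1/3})$.

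\subsection{Total Amplitude Constraint}

A single amplifier gives $\sX=A\sB_d$. Since $\V_j$ is homogeneous of degree $j$, the coefficients in~\eqref{eq:min} are $A^j\V_j(\Hv\sB_d)$.

As a check, note that the proof never uses that $d$ is even. For $d=1$ and $\sK=[-A,A]$, we have $f(t)=\log(1+2Ae^t)$. Setting $\theta=f'(\tau)$ and eliminating $\tau$ from~\eqref{eq:stat} gives $\theta^2/(1-\theta)^3=2A^2/(\pi\sigma^2)$. This is the equation in~\cite[Theorem~7.1]{JA}, whose variable is our $1-\theta$.

\subsection{Per-Antenna Constraint}

With one amplifier for each antenna, $\sX=(A\sB_2)^{\times N}\subset A\sqrt N\,\sB_d$. Intrinsic volumes are monotone under inclusion~\cite{Schneider}, so Section~\ref{S:GSP} applies with $v_j=(A\sqrt N)^j\V_j(\Hv\sB_d)$ for $j<d$ and $v_d=|\det\Hv|\,\pi^NA^{2N}$. Any sharper upper estimates of the coefficients with $j<d$ can be used in the same way.

\section{Conclusion}\label{S:concl}

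For a compact convex input region, the SP bound of~\cite{FFMB} is a maximum entropy bound for one channel use, with a constraint on the mean squared distance from the output to $\Hv\sX$. The single stationarity condition~\eqref{eq:stat} identifies it with both the intrinsic volume formula and the growth rate of the Minkowski sum. When $\Hv\sX$ has positive volume, one choice of the free parameter proves tightness at high SNR.

\end{document}
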